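# Unions of Pattern Languages Learnable with Polylogarithmic Memory but Not Automatically

Claude

*Autonomous unpublished manuscript*

**Abstract.** An automatic learner updates its long term memory by a function whose graph is regular. Such learners are known to fail on the disjoint unions of two character pattern languages, because too much information has to be stored. It is shown that they also fail when very little has to be stored. There is an automatic class of binary languages, each a disjoint union of at most four character pattern languages, which a linear time learner identifies with $O(\log^2 n)$ bits of long term memory, where $n$ is the length of the first example. No automatic learner identifies this class, even with unrestricted memory. Furthermore, over any alphabet with at least two letters and for any unbounded function $c$, automatic learners fail on the unions of three languages given by character patterns $\pi$ with at most $c(|\pi|)$ constants. For unions of $k\ge 3$ such languages, with no repeated variables and more than $k$ letters, an automatic learner exists exactly when $c$ is bounded.

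## 1 Introduction

This paper studies why automatic learners fail. The setting is Gold's model of learning in the limit from positive data [8]. A learner reads the words of an unknown language one at a time, and all it retains between two rounds is its long term memory [7]. Jain, Luo and Stephan [10] introduced *automatic* learners, for which a finite automaton recognises the graph of the update function. The classes to be learnt are usually automatic families, in which a finite automaton decides membership from an index and a word.

Case, Jain, Le, Ong, Semukhin and Stephan [4] applied this model to subclasses of the pattern languages of Angluin [1] and their variants. Among these are patterns with *character variables*, each of which stands for exactly one letter. For example, over $\{0,1\}$ the pattern $0x1y$ generates $\{0010,0011,0110,0111\}$. They proved that the languages of such patterns without repeated variables are automatically learnable [4, Proposition 26]. They also proved that the disjoint unions of two of them are not [4, Theorem 25 and its proof].

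This negative result is a bound on storage. After $n+1$ suitable words of length $2n+1$, a successful learner must hold about $n^2$ bits, while an automatic learner can have accumulated only $O(n)$. As far as we know, the other published examples of learnable automatic classes without an automatic learner rest on counting memory contents too. Two positive results point the same way. Automatic learners identify every learnable automatic class if each datum is presented infinitely often [10]. Linear time learners do so if they get two unbounded work tapes on which to archive the data [5]. One may therefore ask whether an automatic class which can be learnt with little memory can always be learnt automatically.

The answer is negative, with an exponential margin. We construct an automatic class of disjoint unions of at most four character pattern languages over $\{0,1\}$. A linear time learner identifies it with $O(\log^2 n)$ bits of long term memory, where $n$ is the length of the first datum. Every automatic learner fails on it, although such a learner can store whole examples and may let its memory grow without bound.

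The proof of [4, Theorem 25] also uses patterns consisting only of constants, so that the learner must catch a single word. We show that, for unions of three, any unbounded allowance of constants already causes failure, however slowly it grows. The learner then overlooks a set of $|\Sigma|^{n-O(1)}$ words of length $n$, where the hidden constant depends only on the learner. When the alphabet has more letters than the union has members, this is optimal: a bounded number of constants gives an automatically learnable class. Both of our lower bounds use more than the two patterns of [4].

Several ingredients are borrowed. Using a large pattern language to camouflage a few decisive words is the idea of [4, Theorem 25]. Crossing sequences go back to Hennie [9], and Case, Jain, Seah and Stephan [5] used them to characterise automatic functions. Lemma 6 is a fooling set argument of the kind used for comparing two numbers [13], and Claim 15 uses the rank method of Mehlhorn and Schmidt [14]. Flammarion, Pabbaraju, Papazov, Stouras and Svensson [6] recently used one-way communication complexity to bound the memory needed for learning and generation in the limit. Bounds on memory cannot give our results, since the classes here have learners with small memory. The new step is to hide *all* words of a large set from the learner, over arbitrarily many rounds, although the learner may keep changing what it looks for.

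Section 2 fixes the model. Section 3 develops the method of hiding data. Section 4 gives the class of unions of four pattern languages, and Section 5 treats patterns with few constants.

## 2 The Model

Throughout, $\Sigma$ is a finite alphabet containing $0$ and $1$. Positions in a string are numbered from $0$. We write $w(p)$ for the symbol at position $p$ and $w[m]$ for the prefix of length $m$. The symbol $\subset$ denotes proper inclusion.

The convolution $\mathrm{conv}(w_1,\ldots,w_k)$ is obtained by padding the strings with $\diamond$ to the length of the longest one and writing them on parallel tracks. A relation is *automatic* if the convolutions of its tuples form a regular set. A function is automatic if its graph is. A family $\{L_\beta:\beta\in I\}$ is automatic if $I$ is regular and the relation $w\in L_\beta$ is automatic.

**Fact 1 (Blumensath and Grädel [2], Khoussainov and Nerode [11]).** *The automatic relations are closed under first-order definitions.*

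A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every member of $L$ occurs. Here $\#$ is a pause symbol. For a sequence $\sigma$, the set of words occurring in it is $\mathit{content}(\sigma)$.

**Definition 2** (following [4, 8, 10]).

(a) A *learner* has an initial memory, which is a string over a finite alphabet $\Delta$. In each round it maps its memory and the current datum to a new memory and an output. The output is either an index in a fixed automatic family or the symbol $?$, meaning no new hypothesis.

(b) The learner *learns* $L$ if, on every text for $L$, it outputs an index for $L$ at some point and afterwards outputs only this index or $?$. It learns a class if it learns every member.

(c) The learner is *automatic* if the map in (a) is automatic. It is *word length memory bounded* if its memory never exceeds the longest datum so far by more than a constant number of symbols. It is *confident* if it changes its hypothesis only finitely often on every text for every language.

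We allow any class as a target, and say explicitly when it is an automatic family. Our lower bounds put no restriction on the length of the memory.

An automatic learner can keep its latest hypothesis on an extra memory track, starting from a default index, and repeat it in place of $?$. In the lower bounds we therefore assume that $?$ is never output. We also assume that the update is defined for all memories and all words.

**Fact 3.** *Suppose $L\subset L'$, and let $\sigma,\tau$ be finite sequences with*
$$\mathit{content}(\sigma)\subseteq L\qquad\text{and}\qquad L'-L\subseteq \mathit{content}(\tau)\subseteq L'.$$
*If a learner which never outputs $?$ has the same memory after $\sigma$ and after $\tau$, then it does not learn both $L$ and $L'$.*

**Proof.** Let $T$ be a text for $L$. Then $\sigma T$ is a text for $L$ and $\tau T$ is a text for $L'$. While reading $T$, the learner outputs the same hypotheses in both cases. □

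**Definition 4.** A *simple pattern* is a string $\pi$ over $\Sigma\cup\{@\}$. Its symbols from $\Sigma$ are its *constants*, and each occurrence of $@$ is a separate character variable. The language $\mathit{Lang}(\pi)$ consists of the words of length $|\pi|$ which agree with $\pi$ at all positions of constants.

The languages of simple patterns form the class called $\mathcal O'$ in [4]. It is contained in the class $\mathcal O_0$ of [4, Theorem 25].

## 3 Hiding Data from Automatic Learners

Fix an automatic learner $M$ with memory alphabet $\Delta$. Let $F(\mu,w)$ be its new memory when it reads $w$ with memory $\mu$. Fix a deterministic finite automaton which accepts exactly the strings $\mathrm{conv}(\mu,w,F(\mu,w))$ with $\mu\in\Delta^*$ and $w\in\Sigma^*$. Let $q$ be its number of states.

Fix also $m\ge 1$, and call the members of $\Sigma^m$ *rows*. All data in this section have the form $ry$, where $r$ is a row. For a memory $\mu$, let $\mathrm{left}(\mu)$ consist of its first $m$ symbols, padded with $\diamond$ if necessary, and let $\mathrm{right}(\mu)$ be the rest. Thus $\mathrm{left}(\mu)$ lies in the finite set $\Lambda=(\Delta\cup\{\diamond\})^m$.

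Suppose $M$ reads $r_1y_1,\ldots,r_ty_t$ and passes through the memories $\mu_0,\ldots,\mu_t$. Let $p_s$ be the state of the automaton after the first $m$ symbols of $\mathrm{conv}(\mu_{s-1},r_sy_s,\mu_s)$. The *trace* of this run is
$$(\mathrm{left}(\mu_0),\,p_1,\ldots,p_t,\,\mathrm{left}(\mu_t)).$$

For any tuple $\theta=(\lambda,p_1,\ldots,p_t,\lambda')$ of this shape, define a set $U(\theta)$ of tuples of rows as follows. The tuple $(r_1,\ldots,r_t)$ belongs to $U(\theta)$ iff there are $\lambda_0,\ldots,\lambda_t\in\Lambda$ with $\lambda_0=\lambda$ and $\lambda_t=\lambda'$ such that, for each $s$, the string $\mathrm{conv}(\lambda_{s-1},r_s,\lambda_s)$ takes the automaton from its start state to $p_s$.

The rows of a run with trace $\theta$ form a member of $U(\theta)$. Note that $U(\theta)$ depends neither on the suffixes $y_s$ nor on the right part of the memory.

**Lemma 5.** *Fix a memory $\mu$ and strings $y_1,\ldots,y_t$.*

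(a) *Suppose the run from $\mu$ on $r_1y_1,\ldots,r_ty_t$ has trace $\theta$, and $(r'_1,\ldots,r'_t)\in U(\theta)$. Then the run from $\mu$ on $r'_1y_1,\ldots,r'_ty_t$ has the same trace and the same final memory.*

(b) *Suppose a real-valued function of $(r_1,\ldots,r_t)$ depends only on the final memory of the run from $\mu$ on $r_1y_1,\ldots,r_ty_t$. Then it is a linear combination of the characteristic functions of the sets $U(\theta)$.*

**Proof.** (a) Let $\mu_s$ and $\mu'_s$ be the memories in the two runs, and let $\lambda_0,\ldots,\lambda_t$ witness membership in $U(\theta)$. We show by induction that $\mathrm{left}(\mu'_s)=\lambda_s$ and $\mathrm{right}(\mu'_s)=\mathrm{right}(\mu_s)$. This is clear for $s=0$. For $s>0$ consider the string
$$\mathrm{conv}(\lambda_{s-1},r'_s,\lambda_s)\cdot \mathrm{conv}(\mathrm{right}(\mu_{s-1}),y_s,\mathrm{right}(\mu_s)).$$
The first factor leads to the state $p_s$. By the first run, the second factor leads from $p_s$ to acceptance. By the induction hypothesis, the first two tracks spell $\mu'_{s-1}$ and $r'_sy_s$. Hence the third track spells $F(\mu'_{s-1},r'_sy_s)=\mu'_s$.

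This completes the induction and shows that the second run has trace $\theta$. Since $\lambda_t=\mathrm{left}(\mu_t)$, we get $\mu'_t=\mu_t$.

(b) By (a), the set of tuples whose run has trace $\theta$ is either empty or equal to $U(\theta)$, and the final memory is constant on it. The nonempty sets of this kind partition $(\Sigma^m)^t$. □

For the rest of this section let $K=q+1$.

**Lemma 6.** *Let $\mu$ be a memory, let $r_1,\ldots,r_K$ be rows, not necessarily distinct, and let $y_1,\ldots,y_K$ be strings. There are $t$ and maps $i,h:\{1,\ldots,t\}\to\{1,\ldots,K\}$, with $i(s)<h(s)$ for some $s$, such that the sequences*
$$\xi=(r_{h(s)}y_{h(s)})_{s=1}^t\qquad\text{and}\qquad \eta=(r_{i(s)}y_{h(s)})_{s=1}^t$$
*lead from $\mu$ to the same memory.*

**Proof.** Choose $t$ with $K^t>|\Lambda|\,q^t$. For each of the $K^t$ maps $h$, consider the run from $\mu$ on $(r_{h(s)}y_{h(s)})_{s=1}^t$. These runs have at most $|\Lambda|\,q^t$ traces, so two different maps give the same trace $\theta$. Name them $i$ and $h$ in such a way that $i(s)<h(s)$ for some $s$. Then $(r_{i(1)},\ldots,r_{i(t)})\in U(\theta)$, and Lemma 5(a) applies to the run on $\xi$. □

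Think of a datum $ry_j$ as reporting the row $r$ at *level* $j$. The next proposition says, roughly, that $M$ can keep track of the highest reported level for at most $q$ rows.

**Proposition 7.** *There is a number $N$ with the following property. For all strings $y_1,\ldots,y_N$ there are $d\in\{1,\ldots,N\}$, a set $E$ of at most $q$ rows, and finite sequences $\sigma,\tau$ such that:*

(a) *$M$ has the same memory after $\sigma$ and after $\tau$;*

(b) *every entry of $\sigma$ has the form $ry_j$ with $r\in E$ or $j<d$;*

(c) *every entry of $\tau$ has the form $ry_j$ with $r\in E$ or $j\le d$;*

(d) *$\tau$ contains $ry_d$ for every row $r$.*

**Proof.** Let $S=(|\Sigma|^m+1)^K$ and $N=K^{3S+1}$. We carry out a finite series of *exchanges*.

An exchange is specified by rows $r_1,\ldots,r_K$ and levels $j_1<\cdots<j_K$. It applies Lemma 6 to these rows and the strings $y_{j_1},\ldots,y_{j_K}$. The starting memory is the one which $M$ has after reading the sequences $\xi$ of all earlier exchanges. The exchange yields a pair $(\xi,\eta)$, for which we use three terms.

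- The exchange *places* $r_g$ at level $j_g$, for each $g$.
- Its *height* is the largest $j_{h(s)}$ with $i(s)<h(s)$.
- If its height is $j$, then it *hides at level $j$* every row $r$ such that $ry_j$ occurs in $\eta$.

In particular, for every exchange there are indices $i<h$ such that it hides $r_i$ at level $j_h$.

The exchanges are grouped into stages. Before each stage we have rows $r_1,\ldots,r_K$, sets of rows $D_1,\ldots,D_K$, and nonempty sets of levels $J_1<\cdots<J_K$ of equal size. Here $J<J'$ means $\max J<\min J'$. The following invariants hold.

(P1) $D_1\subseteq\cdots\subseteq D_K$, and $r_g\in D_{g+1}$ for $g<K$.

(P2) For each $g$, every row outside $D_g$ has been hidden at every level in $J_g$.

(P3) For each $g$, every row which has been placed at a level $\ge\min J_g$ is one of $r_g,\ldots,r_K$.

Initially every $D_g$ is $\Sigma^m$, the rows are arbitrary, and the $J_g$ are consecutive intervals of size $K^{3S}$.

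*A stage.* Suppose the sets $J_g$ have size $K^3u$. Carry out $K^3u$ exchanges with the current rows, where the $e$-th exchange uses the $e$-th smallest members of $J_1,\ldots,J_K$ as its levels. This preserves (P3), because $r_g$ is placed only at levels in $J_g$.

There are fewer than $K^2$ pairs $i<h$. Hence there are one such pair and a set $J\subseteq J_h$ of size $Ku$ such that $r_i$ has been hidden at every level in $J$. By (P1), $r_i\in D_h$. Remove $r_i$ from $D_h$. Now every row outside $D_h$ has been hidden at every level in $J$.

If $D_h$ is empty, stop. Otherwise update the remaining objects as follows.

- Choose new sets $J_1<\cdots<J_h$ of size $u$ inside $J$.
- Replace each of $J_{h+1},\ldots,J_K$ by a subset of size $u$.
- For each $g<h$, set $D_g=D_h$ and let $r_g$ be any member of $D_h$.

The rows $r_h,\ldots,r_K$ and the sets $D_{h+1},\ldots,D_K$ are unchanged. So (P1) and (P2) hold again, and so does (P3) for $g\ge h$. For $g<h$, the new $J_g$ lies inside the old $J_h$. Every row placed at a level $\ge\min J_g$ is therefore one of $r_h,\ldots,r_K$, which gives (P3) in this case too.

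*Termination.* Each stage decreases the tuple $(|D_K|,\ldots,|D_1|)$ lexicographically. This tuple has at most $S$ values, so the construction stops within $S$ stages. The initial size $K^{3S}$ suffices for that many stages.

When the construction stops, take any $d\in J$ and let $E=\{r_h,\ldots,r_K\}$. Since $h\ge2$, we have $|E|\le q$. Every row has been hidden at level $d$. By (P3), only rows in $E$ have been placed at levels $\ge d$.

Let $\sigma$ be the concatenation of all the sequences $\xi$. Obtain $\tau$ from $\sigma$ by replacing $\xi$ with $\eta$ in every exchange of height $d$. No replacement changes the memory at the end of its exchange, which gives (a). Part (d) holds because every row has been hidden at level $d$. Every entry of a sequence $\xi$ is some $ry_j$ with $r$ placed at level $j$, which gives (b).

For (c), it remains to consider an entry $r_{i(s)}y_{j_{h(s)}}$ of $\eta$ in an exchange of height $d$, with $j_{h(s)}>d$. By the definition of height, $i(s)\ge h(s)$. Thus this exchange placed $r_{i(s)}$ at the level $j_{i(s)}>d$, and so $r_{i(s)}\in E$. □

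## 4 An Automatic Class of Unions of Four Pattern Languages

In this section $\Sigma=\{0,1\}$.

**Definition 8.** For natural numbers $a<a'<m<b<n$, define four simple patterns of length $n+2$ by the following table. All positions not listed carry variables.

| Pattern | Constant $1$ at | Constant $0$ at |
|---|---|---|
| $\pi_1$ | $m$ | $a,\ n,\ n+1$ |
| $\pi_2$ | $a,\ a',\ m$ | $n+1$ |
| $\pi_3$ | $a,\ m$ | $a'$ and $b,b+1,\ldots,n$ |
| $\pi_4$ | $a,\ m,\ b$ | $a'$ and all positions above $m$ except $b$ |

For these parameters let
$$L=\mathit{Lang}(\pi_1)\cup \mathit{Lang}(\pi_2)\cup \mathit{Lang}(\pi_3),\qquad L'=L\cup \mathit{Lang}(\pi_4).$$
The class $\mathcal C$ consists of the languages $L$ and $L'$ for all choices of the parameters.

The four languages are pairwise disjoint, as the positions $a$, $a'$ and $b$ show. The class $\mathcal C$ is an automatic family. An index is the convolution of $0^a,0^{a'},0^m,0^b,0^n$ and a bit saying whether $\pi_4$ is included.

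The last two positions serve to reveal the parameters. The only difficulty is to decide whether $\pi_4$ is included, since its words may all appear before $a$ and $a'$ are known. The following learner prepares for all pairs $(a,a')$ at once by watching logarithmically many test sequences. These are given by the binary digits of the positions, which is the standard way to separate all pairs.

**Proposition 9.** *The class $\mathcal C$ has a confident recursive learner whose long term memory has $O(\log^2 n)$ bits, where $n+2$ is the length of the first datum. On a multitape Turing machine, each round takes time linear in the length of the longest datum seen so far.*

**Proof.** For $u\ge0$ and $e\in\{0,1\}$, let $\rho_{u,e}$ be the infinite sequence with
$$\rho_{u,e}(p)=(\lfloor p/2^u\rfloor+e)\bmod 2.$$
It consists of alternating runs of length $2^u$. A word *tests* $(u,e)$ if it has the form $x10^i10^j$, where $i\ge 0$, $j\ge2$, and $x$ is a prefix of $\rho_{u,e}$ of length greater than $2^u$. The word determines $x$, and $x$ determines $(u,e)$.

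The learner stores the length of the first datum and ignores data of other lengths. It also keeps the following numbers, all initially $0$:

1. over the data ending in $10$, the largest position of a first $1$, the largest position of a second $1$, and the largest position of a third $1$;
2. over the data ending in $01$, the largest position of a last but one $1$;
3. for each $(u,e)$ with $2^u<n$, the largest position $z_{u,e}$ of a last $1$ in a datum which tests $(u,e)$.

Consider a text for a member of $\mathcal C$. The data ending in $10$ come from $\pi_2$. Each has $1$ at the positions $a,a',m$, and one of them has no other $1$ before position $n$. So the numbers in item 1 converge to $a,a',m$. The data ending in $01$ come from $\pi_3$, so the number in item 2 converges to $b-1$.

Let $u$ be the lowest binary digit in which $a$ and $a'$ differ. Choose $e$ with $\rho_{u,e}(a)=1$ and $\rho_{u,e}(a')=0$. Note that $2^u\le a'-a<m$. We claim that the final value of $z_{u,e}$ is at least $b$ iff $\pi_4$ is included.

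If $\pi_4$ is included, the text contains $\rho_{u,e}[m]\,10^{b-m-1}10^{n+1-b}$. This word tests $(u,e)$ and has its last $1$ at $b$.

Conversely, suppose a datum $x10^i10^j$ tests $(u,e)$ and has its last $1$ at a position $\ge b$. Every datum has a $1$ at $m$, and $m<b$, so $|x|\ge m$. Hence the datum has $1$ at $a$ and $0$ at $a'$, which excludes $\pi_1$ and $\pi_2$. It has a $1$ at one of the positions $b,\ldots,n-1$, which excludes $\pi_3$. So it comes from $\pi_4$, and the claim is proved.

In each round the learner reads off its current estimates of $a,a',m,b$. If they do not satisfy $a<a'<m<b<n$, it outputs $?$. Otherwise it computes $(u,e)$ as above and outputs the index with these parameters, including $\pi_4$ iff $z_{u,e}\ge b$. This converges to a correct index. On an arbitrary text the stored numbers are nondecreasing and bounded, so the learner is confident.

The memory consists of $O(\log n)$ numbers of $O(\log n)$ bits each. Finding the relevant positions, comparing the run lengths of $x$ and writing an index each take linear time. The work on the stored numbers takes polylogarithmic time. □

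**Proposition 10.** *No automatic learner learns $\mathcal C$.*

**Proof.** Let $M$ be an automatic learner, with $q$ as in Section 3. Put $m=2^q+1$, take $N$ from Proposition 7, and put $n=m+N+1$. For $1\le j\le N$ let
$$y_j=10^{j-1}10^{N-j+2}.$$
For every row $r$, the word $ry_j$ has length $n+2$. From position $m$ on, it has $1$ exactly at $m$ and $m+j$.

Obtain $d,E,\sigma,\tau$ from Proposition 7. Each position $p<m$ has a column $(r(p))_{r\in E}$, and there are at most $2^q<m$ possible columns. So there are $a<a'<m$ with $r(a)=r(a')$ for all $r\in E$. Put $b=m+d$, and consider $L$ and $L'$ for these parameters.

Let $X=\{r\in\Sigma^m:r(a)=1,\ r(a')=0\}$. Then $X\cap E=\emptyset$. If $r\notin X$, then $ry_j$ is generated by $\pi_1$ or $\pi_2$. If $r\in X$, then $ry_j$ is generated by $\pi_3$ when $j<d$ and by $\pi_4$ when $j=d$. Moreover,
$$L'-L=\mathit{Lang}(\pi_4)=\{ry_d:r\in X\}.$$
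Parts (b), (c) and (d) of Proposition 7 now give $\mathit{content}(\sigma)\subseteq L$ and $L'-L\subseteq \mathit{content}(\tau)\subseteq L'$. By part (a) and Fact 3, $M$ does not learn both $L$ and $L'$. □

Propositions 9 and 10 together give the main result.

**Theorem 11.** *There is an automatic class over $\{0,1\}$, consisting of disjoint unions of at most four languages of simple patterns, with the following properties.*

(a) *It is learnable in linear time per round with $O(\log^2 n)$ bits of long term memory, where $n$ is the length of the first datum.*

(b) *It has no automatic learner, even without any bound on the memory.*

**Remark 12.** The numbers in items 1 and 2 of the proof of Proposition 9 can be updated automatically when they are written in unary. So the languages $L$ alone have a confident, word length memory bounded automatic learner, and so do the languages $L'$ alone. By [4, Proposition 10], finitely many confident automatic learners can be merged if they are also consistent, that is, if their hypotheses always contain the data seen. Theorem 11 shows that consistency cannot be omitted there, even when the merged class needs only polylogarithmic memory.

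## 5 Patterns with Few Constants

We now return to an arbitrary alphabet containing $0$ and $1$, and restrict the number of constants.

**Definition 13.** For $k\ge1$ and $c:\mathbb N\to\mathbb N$, let $\mathcal U_{k,c}$ be the class of all languages $\mathit{Lang}(\pi_1)\cup\cdots\cup \mathit{Lang}(\pi_k)$, where each $\pi_i$ is a simple pattern with at most $c(|\pi_i|)$ occurrences of constants. The patterns need not be distinct or of equal length.

In the next proposition, the number of constants depends only on the learner. The words can be arbitrarily long.

**Proposition 14.** *Let $M$ be an automatic learner, with $q$ and $\Delta$ as in Section 3. Suppose $g>q(|\Delta|+1)^4$ and $n\ge2g$. Then $M$ fails to learn some disjoint union of at most three languages of simple patterns of length $n$ whose constants all lie in the first $2g$ positions.*

**Proof.** Let $G=\{0,\ldots,g-1\}$ and $Y=\Sigma^{n-2g}$. For $h,j\in G$, let $r(h,j)\in\{0,1\}^{2g}$ have $1$ exactly at the positions $h$ and $g+j$. Define
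$$H_{h,j}=\{w\in\Sigma^n:w(h)=0\}\cup\{w\in\Sigma^n:w(h)=1,\ w(g+j)=0\},$$
$$H'_{h,j}=H_{h,j}\cup r(h,j)Y.$$
These are disjoint unions of the required kind. For $y\in Y$, the word $r(h',j')y$ belongs to $H_{h,j}$ iff $(h',j')\ne(h,j)$.

For $u\in G^g$ and $\bar y\in Y^g$, let $B(u,\bar y)$ be the sequence
$$r(0,u_0)y_0,\ r(1,u_1)y_1,\ \ldots,\ r(g-1,u_{g-1})y_{g-1}.$$
Say that $u$ *avoids* $v\in G^g$ if $u_h\ne v_h$ for all $h$.

**Claim 15.** *There is a $v\in G^g$ with the following property. For every memory $\mu$ and every $\bar y\in Y^g$ there are $u,u'\in G^g$ such that $u$ avoids $v$, $u'$ does not avoid $v$, and $B(u,\bar y)$ and $B(u',\bar y)$ lead from $\mu$ to the same memory.*

To prove the claim, let $f_v(u)$ be $1$ if $u$ avoids $v$ and $0$ otherwise. Suppose the claim fails. Then for every $v$ there are $\mu$ and $\bar y$ such that $f_v(u)$ is determined by the memory reached from $\mu$ on $B(u,\bar y)$.

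Apply Lemma 5(b) with $m=2g$ and $t=g$, and restrict to the tuples of rows $(r(h,u_h))_{h\in G}$. It shows that every $f_v$ is a linear combination of the characteristic functions of the sets
$$\{u\in G^g:(r(h,u_h))_{h\in G}\in U(\theta)\}.$$
These sets do not depend on $v$, $\mu$ or $\bar y$. Their number is at most
$$|\Lambda|^2q^g=\bigl(q(|\Delta|+1)^4\bigr)^g<g^g.$$
On the other hand, the matrix $(f_v(u))_{v,u}$ is the $g$-th Kronecker power of the $g\times g$ matrix with $0$ on the diagonal and $1$ elsewhere. The latter has the eigenvalues $g-1$ and $-1$, so it is invertible. Hence the $g^g$ functions $f_v$ are linearly independent. This contradiction proves the claim.

Fix $v$ as in the claim. We build sequences $\sigma$ and $\tau$, initially empty, after which $M$ always has the same memory. We also keep sets $Y_0,\ldots,Y_{g-1}$, initially all equal to $Y$. As long as none of these sets is empty, do the following.

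1. Choose $y_h\in Y_h$ for every $h$.
2. Apply the claim to the current memory and $\bar y$. Append $B(u,\bar y)$ to $\sigma$ and $B(u',\bar y)$ to $\tau$.
3. For every $h$ with $u'_h=v_h$, remove $y_h$ from $Y_h$.

Each pass removes at least one string, so eventually some $Y_h$ is empty. Then $\tau$ contains all of $r(h,v_h)Y$, and $\sigma$ contains no word of this set. All other words in $\sigma$ and $\tau$ belong to $H_{h,v_h}$. By Fact 3, $M$ does not learn both $H_{h,v_h}$ and $H'_{h,v_h}$. □

For the matching positive result we need the following theorem on pairs of sets.

**Fact 16 (Bollobás [3]).** *Let $A_1,\ldots,A_z$ be sets of size at most $s$, and let $B_1,\ldots,B_z$ be sets of size at most $t$. If $A_j\cap B_i=\emptyset$ holds exactly when $i=j$, then $z\le\binom{s+t}{s}$.*

**Proposition 17.** *If $|\Sigma|>k$ and $c$ is bounded, then $\mathcal U_{k,c}$ has a word length memory bounded automatic learner.*

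**Proof.** We may assume that $c$ has a constant value $c_0$. Then $\mathcal U=\mathcal U_{k,c}$ is an automatic family, indexed by convolutions of $k$ patterns.

For a letter $\alpha$, let $\mathrm{dev}_\alpha(w)=\{(p,w(p)):w(p)\ne\alpha\}$. Write $v\le_\alpha w$ if $|v|=|w|$ and $\mathrm{dev}_\alpha(v)\subseteq\mathrm{dev}_\alpha(w)$. This is an automatic partial order. Let $\mathrm{Min}_\alpha(S)$ be the set of minimal elements of $S$.

Let $\pi^\alpha$ be the word obtained from $\pi$ by replacing all variables with $\alpha$. It is the $\le_\alpha$-least member of $\mathit{Lang}(\pi)$. So for $L\in\mathcal U$, every member of $\mathrm{Min}_\alpha(L)$ equals $\pi^\alpha$ for one of the patterns $\pi$ of $L$.

*The minimal words determine the language.* Suppose $L,H\in\mathcal U$ and $\mathrm{Min}_\alpha(L)=\mathrm{Min}_\alpha(H)$ for all $\alpha$. Let $\pi$ be a pattern of $L$. For each letter $\alpha$ there is a pattern $\vartheta$ of $H$ with $\vartheta^\alpha\le_\alpha\pi^\alpha$. As $|\Sigma|>k$, the same $\vartheta$ serves for two different letters. Each constant of $\vartheta$ differs from at least one of these letters, and therefore occurs in $\pi$ at the same position. Hence $\mathit{Lang}(\pi)\subseteq \mathit{Lang}(\vartheta)$. This gives $L\subseteq H$, and $L=H$ follows by symmetry.

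*Few words have to be kept.* Call $w\in S$ *$\alpha$-needed in $S$* if there is an $H\in\mathcal U$ with $S\subseteq H$ and $w\in\mathrm{Min}_\alpha(H)$. We show that at most $k\binom{c_0+k-1}{c_0}$ words are $\alpha$-needed in any finite set $S$.

If some word is needed, then the words of $S$ have at most $k$ different lengths. Let $w_1,\ldots,w_z$ be the needed words of one length, with witnesses $H_1,\ldots,H_z$. Put $A_i=\mathrm{dev}_\alpha(w_i)$, so that $|A_i|\le c_0$.

Consider the patterns $\vartheta$ of $H_i$ which have this length and satisfy $\vartheta^\alpha\ne w_i$. There are at most $k-1$ of them. Since $w_i$ is minimal in $H_i$, we can choose for each of them an element of $\mathrm{dev}_\alpha(\vartheta^\alpha)-A_i$. Let $B_i$ be the set of chosen elements. Then $|B_i|\le k-1$ and $A_i\cap B_i=\emptyset$.

For $j\ne i$, some pattern $\vartheta$ of $H_i$ generates $w_j$, so $\vartheta^\alpha\le_\alpha w_j$. Here $\vartheta^\alpha\ne w_i$, because $w_i\in H_j$ and $w_j$ is minimal in $H_j$. Hence $A_j\cap B_i\ne\emptyset$. Fact 16 gives $z\le\binom{c_0+k-1}{c_0}$, as required.

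*The learner.* For each letter $\alpha$ it keeps a set $S_\alpha$ of data, initially empty. On a datum $w\neq\#$, it replaces $S_\alpha$ by the set of words which are $\alpha$-needed in $S_\alpha\cup\{w\}$. It outputs the length-lexicographically least index of an $H\in\mathcal U$ such that $\mathrm{Min}_\alpha(H)=\mathrm{Min}_\alpha(S_\alpha)$ for all $\alpha$, and outputs $?$ if there is none.

The sets $S_\alpha$ have bounded size, so they can be stored as a convolution of boundedly many data. The learner is then word length memory bounded, and it is automatic by Fact 1.

On a text for $L\in\mathcal U$, a word of $\mathrm{Min}_\alpha(L)$ is never discarded from $S_\alpha$, since $L$ witnesses that it is needed. So eventually $\mathrm{Min}_\alpha(L)\subseteq S_\alpha\subseteq L$, and hence $\mathrm{Min}_\alpha(S_\alpha)=\mathrm{Min}_\alpha(L)$, for all $\alpha$. From then on the learner outputs the least index of $L$. □

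**Theorem 18.** *Let $k\ge3$ and $c:\mathbb N\to\mathbb N$.*

(a) *If $|\Sigma|\ge2$ and $c$ is unbounded, then $\mathcal U_{k,c}$ has no automatic learner. This already holds for its disjoint unions of at most three pattern languages.*

(b) *If $|\Sigma|>k$, then $\mathcal U_{k,c}$ has an automatic learner iff $c$ is bounded.*

**Proof.** If $c$ is unbounded, then for every $g$ there is an $n\ge2g$ with $c(n)\ge2g$. So (a) follows from Proposition 14. Part (b) follows from (a) and Proposition 17. □

**Remark 19.** For slowly growing $c$, the failure in Theorem 18 is again not due to lack of memory. Suppose $c$ is recursive and nondecreasing, and put $e=\min\{n,2kc(n)\}$. Let $W_n\subseteq\Sigma^n$ be a smallest set which realises every assignment of letters to every set of $e$ positions. Such universal sets were studied by Kleitman and Spencer [12]. There are at most $(n|\Sigma|)^e$ assignments to realise, and a random word realises each with probability $|\Sigma|^{-e}$. A union bound gives $|W_n|=O(|\Sigma|^e(e+1)\log n)$. The set $W_n$ can be recomputed in each round by exhaustive search.

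For two languages in $\mathcal U_{k,c}$, membership of a word of length $n$ depends on at most $e$ positions in total. So if they differ on $\Sigma^n$, they differ on $W_n$. A recursive learner therefore only has to store the at most $k$ lengths $n$ which have occurred, and which members of each $W_n$ it has seen. It conjectures the first language in the class having exactly these lengths and these intersections with the sets $W_n$. If $c$ is unbounded and $c(n)=o(\log\log n)$, this takes $(\log n)^{1+o(1)}$ bits, where $n$ is the length of the longest datum. Unlike the class in Theorem 11, such a class need not be an automatic family.

## 6 Conclusion

Automatic learners are limited both by how much they can store and by how little information can cross a given position in one round. The second limitation alone defeats them on an automatic class which needs only $O(\log^2 n)$ bits of memory. It also shows that, for unions of three, the negative result of [4] survives with any unbounded allowance of constants. For unions of $k\ge3$ simple pattern languages over more than $k$ letters, it cannot be pushed to a bounded allowance.

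Three questions remain open. First, does Theorem 18(a) hold for unions of two? Second, does Proposition 17 hold for every alphabet? We do not know this even for unions of four binary patterns with one constant each. Third, can the memory in Theorem 11 be lowered to $O(\log n)$ for some automatic class?
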